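\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\title{Tensor Norm Comparison and Rank-Two Attainment\\ are Complete for Exact Real Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\Val}{\mathsf{Val}\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
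\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\maketitle

\begin{abstract}
A real tensor always has a best approximation of rank one, but it need not have one of rank two. We determine the complexity of deciding whether it does. Let $\Val$ be the class of problems solvable in polynomial time with exact real arithmetic and a subroutine that returns the exact optimal value of any polynomial optimization problem. We prove that two problems are $\Val$-complete under many-one reductions: comparing the spectral norms of two rational tensors, and deciding whether a rational order-three tensor has a best rank-two approximation. Both are therefore hard for $\mathbf{P}^{\ER}$, and neither lies in $\ER\cup\forall\R$ unless $\ER=\forall\R$. The proof compresses an adaptive sequence of real optimizations into one comparison of two quartic forms. An exact inequality for secant planes then turns the comparison into a question of attainment. We also prove that deciding whether two order-three tensors have the same real eigenvalues is $\forall\exists\R$-complete, even when both spectra are finite.
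\end{abstract}

\section{Introduction}
\label{sec:introduction}

Low-rank approximation is the main way in which tensors are fitted to data. Given a real tensor $\cT$ and an integer $r$, one seeks a solution of
\begin{equation}
\inf\bigl\{\|\cT-\mathcal{Y}\|_F \;:\; \operatorname{rank}\mathcal{Y}\le r\bigr\}.
\label{eq:low_rank}
\end{equation}
For $r=1$ the squared optimal value is $\|\cT\|_F^2-\op{\cT}^2$, where $\op{\cT}$ is the spectral norm. Hillar and Lim \cite{HillarLim2013} proved that this norm is NP-hard to compute.

Majumdar \cite{Majumdar2026} studies the norm within the existential theory of the reals. He observes that the maximum defining $\op{\cT}$ is always attained, locates the difficulty in its value, and shows that the threshold question $\op{\cT}\ge\alpha$, for rational $\alpha$, is $\ER$-hard. The threshold question also belongs to $\ER$, since a unit vector is a witness. This leaves two matters open.

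The first is the value itself. Spectral norms of rational tensors are algebraic numbers that can agree to exponentially many digits without being equal. Bisection with rational thresholds therefore does not tell us in polynomial time which of two tensors has the larger norm.

The second is attainment beyond rank one. De Silva and Lim \cite{DeSilvaLim2008} showed that for $r=2$ the infimum \eqref{eq:low_rank} fails to be attained on a set of tensors of positive volume. For such a tensor, the rank-one terms diverge along every minimizing sequence. One would like to recognize this situation from the input.

We show that these two questions have the same complexity, and we identify it.

\medskip
\noindent
\textbf{Main contribution.}
Consider polynomial-time algorithms that use exact real arithmetic and may ask for the exact optimal value of any polynomial optimization problem. The feasible sets need not be closed or bounded, and the coefficients of a query may depend on the real numbers returned earlier. We call the resulting class of languages $\Val$.

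\begin{theorem}[Informal]
The following problems are $\Val$-complete under polynomial-time many-one reductions:
\begin{enumerate}
\item given two rational tensors $\cS,\cS'$, decide whether $\op{\cS}\ge\op{\cS'}$;
\item given a rational order-three tensor, decide whether it has a best approximation of rank at most two.
\end{enumerate}
\end{theorem}

\medskip
\noindent
\textbf{Why this matters.}
The theorem says that an entire computation, with polynomially many exact and adaptively chosen nonconvex optimizations, can be replaced by a single question about one integer tensor: does its best rank-two approximation exist?

It also limits the possible criteria for existence. Unless $\ER=\forall\R$, neither existence nor non-existence can be expressed by an efficiently constructible system of polynomial equations and inequalities, even with auxiliary real unknowns. Upper bounds on tensor rank and lower bounds on the spectral norm can both be expressed in this way.

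Finally, the theorem gives the exact complexity of deciding whether a general polynomial optimization problem attains its optimal value.

\medskip
\noindent
\textbf{Relation to prior work.}
Sufficient conditions for attainment in \eqref{eq:low_rank} are known \cite{EvertDeLathauwer2022}, but we know of no earlier hardness result for deciding attainment at a fixed rank. For general polynomial optimization, Ahmadi and Zhang \cite{AhmadiZhang2020} proved that testing attainment is NP-hard.

Our first reduction is a real counterpart of the theorems of Papadimitriou \cite{Papadimitriou1984} and Krentel \cite{Krentel1988} on $\mathbf{P}^{\mathbf{NP}}$, and the idea of giving successive oracle answers rapidly decreasing weights is theirs. The new difficulty is that the answers are real suprema, which may be unattained and may depend discontinuously on earlier answers. Replacing infinitesimals by doubly exponentially small numbers is a standard device \cite{Koiran1999,BurgisserCucker2009}. Generating such numbers inside a sum-of-squares penalty goes back to Schaefer and \v{S}tefankovi\v{c} \cite[Lemma~2.7]{SchaeferStefankovic2024}. The mechanism of non-attainment in our last reduction, a family of secants tending to a tangent, is the one analyzed in \cite{DeSilvaLim2008}.

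Few problems are known to be complete above the first level of the real hierarchy \cite{SchaeferCardinalMiltzow2024}. A leading example is the Hausdorff distance between semialgebraic sets of unbounded dimension \cite{JungeblutKleistMiltzow2024,SchaeferStefankovic2024}. Meiburg \cite{Meiburg2026} recently placed every fixed level in the counting hierarchy, and this upper bound applies to all the problems studied here.

\medskip
\noindent
\textbf{Contributions.}
\begin{itemize}
\item We reduce every language in $\Val$ to one comparison of two spectral norms.
\item From two positive quartic forms we construct an order-three tensor that has a best rank-two approximation exactly when the maximum of the second form on the sphere is at least that of the first.
\item We show that the second level of the real hierarchy is captured by equality of two existentially defined \emph{finite subsets of the line}. It follows that equality of tensor spectra is $\forall\exists\R$-complete.
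\end{itemize}

\medskip
\noindent
\textbf{Organization.}
Section~\ref{sec:preliminaries} collects the tools, and Section~\ref{sec:formulation} defines the class and the problems. Sections~\ref{sec:machines}, \ref{sec:norms} and~\ref{sec:attainment} contain the three reductions, which are combined in Section~\ref{sec:main}. Section~\ref{sec:variants} treats variants and proves the theorem on spectra.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Tensors and norms}

We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Tensors are real and are given by the list of their entries. The spectral norm $\op{\cT}$ is the maximum of $|\cT(x_1,\dots,x_d)|$ over unit vectors $x_1,\dots,x_d$.

\begin{theorem}[Banach \cite{Banach1938}]
\label{thm:banach}
If $\cS$ is symmetric, then $\op{\cS}=\max_{\|z\|=1}|\cS(z,\dots,z)|$.
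\end{theorem}

A symmetric order-four tensor $\cS$ is \emph{positive} if $\cS(z,z,z,z)>0$ for all $z\ne0$. The direct sum $\cS\oplus\cS'$ is the symmetric tensor of the quartic form $\cS(z,z,z,z)+\cS'(z',z',z',z')$. Theorem~\ref{thm:banach} gives
\begin{equation}
\op{\cS\oplus\cS'}=\max\{\op{\cS},\op{\cS'}\}.
\label{eq:direct_sum}
\end{equation}
For a square matrix $X$ we put $\cS[X]:=\sum_{i,j,k,l}\cS_{ijkl}X_{ij}X_{kl}$.

An order-three tensor is the same as a list of matrices $Q_1,\dots,Q_k$, its \emph{slices}. The next lemma is an integer version of a familiar passage from quadratic forms to such tensors; compare \cite{HarrowMontanaro2013}.

\begin{lemma}
\label{lem:slices}
Given a rational quadratic form $H$ on $\R^{m\times m}$, one can compute in polynomial time positive integers $\lambda,c$ and integer matrices $Q_1,\dots,Q_k$ such that
\[
\sum_{j=1}^k\langle Q_j,X\rangle^2=\lambda H(X)+c\|X\|_F^2 .
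\]
For two given forms, the same $\lambda$ and $c$ can be used.
\end{lemma}

\begin{proof}
Number the entries of $X$ by a single index. Choose $\lambda$ so that the symmetric matrix $(h_{\alpha\beta})$ of $\lambda H$ is integral. The form
\[
\lambda H(X)+c\|X\|_F^2-\sum_{\alpha<\beta}(h_{\alpha\beta}X_\alpha+X_\beta)^2
\]
is diagonal, and its coefficients are nonnegative integers for every sufficiently large integer $c$. By binary expansion, a $b$-bit integer is a sum of at most $2b$ explicit squares.
\end{proof}

\subsection{Formulas over the reals}

Formulas are first-order formulas over the ordered field $\R$, with integer constants in binary. The classes $\ER$, $\forall\R$, $\exists\forall\R$ and $\forall\exists\R$ consist of the languages reducible to the truth of sentences with the indicated quantifier blocks. Throughout, reductions are polynomial-time and many-one.

By adding variables, an existential formula $\varphi(a)$ can be rewritten in polynomial time as $\exists x\,\bigwedge_i g_i(a,x)=0$, where the $g_i$ are integer polynomials of degree at most two. Summing their squares gives a single equation \cite[Lemma~1.6]{SchaeferStefankovic2024}.

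\begin{theorem}[Quantifier elimination \cite{Renegar1992}, {\cite[Theorem~14.16]{BasuPollackRoy2006}}]
\label{thm:qe}
For each fixed $k$ there is a polynomial $q$ with the following property. Every formula of length at most $n$ with at most $k$ quantifier blocks is equivalent to a quantifier-free formula in which each polynomial has degree less than $2^{q(n)}$ and has integer coefficients whose absolute values sum to less than $2^{2^{q(n)}}$.
\end{theorem}

\subsection{Small parameters}

\begin{definition}
A statement $\Theta(\eps_1,\dots,\eps_m)$ holds \emph{eventually} if it holds for all sufficiently small $\eps_1>0$, all sufficiently small $\eps_2>0$, and so on, where the bound on $\eps_j$ may depend on $\eps_1,\dots,\eps_{j-1}$.
\end{definition}

A finite conjunction of statements that hold eventually also holds eventually.

\begin{lemma}[Explicit scales]
\label{lem:scales}
Let $\Theta(\eps_1,\dots,\eps_m)$ be a formula of length at most $n$ with at most $k$ quantifier blocks. If $\Theta$ holds eventually, then it holds at
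\[
\eps_j=2^{-2^{jL}},\qquad j=1,\dots,m,
\]
for every integer $L\ge q(n)$.
\end{lemma}

\begin{proof}
Let $P$ be a nonzero polynomial in the quantifier-free formula given by Theorem~\ref{thm:qe}. Among its monomials $\eps_1^{a_1}\cdots\eps_m^{a_m}$, select the one for which $(a_m,\dots,a_1)$ is lexicographically least. Eventually $P$ has the sign of the selected coefficient.

Put $K=2^L$. At the stated point a monomial equals $2^{-\sum_j a_jK^j}$. Since all exponents $a_j$ are less than $K$, the selected monomial exceeds every other one by a factor of at least $2^K$. This factor is larger than the sum of the absolute values of the coefficients, so $P$ again has the sign of the selected coefficient. Hence $\Theta$ takes its eventual truth value at this point.
\end{proof}

These numbers are defined by $mL$ repeated squarings, so they may appear in existential formulas of polynomial length. To apply the lemma, a reduction needs only an upper bound on the length of $\Theta$.

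\section{Exact Values and Attainment: Problem Formulation}
\label{sec:formulation}

\subsection{Value machines}

\begin{definition}
A \emph{value machine} is a deterministic Blum--Shub--Smale machine over $\R$ \cite{BlumShubSmale1989}, with no constants other than $0$ and $1$, that has one additional instruction. Given an existential formula $\varphi(a;t)$ and a vector $a$ of register contents, the instruction returns the real number
\begin{equation}
\sup\bigl(\{0\}\cup\{t\in[0,1]:\varphi(a;t)\}\bigr).
\label{eq:instruction}
\end{equation}
The class $\Val$ consists of the binary languages decided by value machines in polynomial time.
\end{definition}

The restriction to $[0,1]$ loses nothing. The map $t\mapsto\frac12\bigl(1+t/(1+|t|)\bigr)$ is an increasing bijection from $\R$ to $(0,1)$ that the machine can invert. One instruction therefore gives the optimal value of any polynomial optimization problem, or reports that the problem is infeasible or unbounded.

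The class $\Val$ is closed under complement and under polynomial-time Turing reductions. The query $\psi(a)\wedge t=1$ decides an existential statement $\psi(a)$, so
\begin{equation}
\mathbf{P}^{\ER}\subseteq\Val .
\label{eq:contains}
\end{equation}

\subsection{The decision problems}

\begin{definition}[Tensor Norm Comparison]
Given rational symmetric order-four tensors $\cS$ and $\cS'$, decide whether $\op{\cS}\ge\op{\cS'}$.
\end{definition}

\begin{definition}[Rank-Two Attainment]
Given a rational order-three tensor $\cT$, decide whether the infimum \eqref{eq:low_rank} over real tensors is attained for $r=2$.
\end{definition}

\subsection{Membership}

\begin{proposition}
\label{prop:membership}
Both problems belong to $\Val$. So does the problem of deciding whether a rational polynomial attains its infimum on an existentially defined set.
\end{proposition}

\begin{proof}
For comparison, compute the two norms and subtract. For attainment, compute the infimum $v$ with one query. If $v$ is finite, use it as a parameter in a second query, which asks whether some feasible point has value $v$.
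\end{proof}

\section{From Value Machines to the Comparison of Two Maxima}
\label{sec:machines}

\subsection{Statement of the reduction}

\begin{theorem}
\label{thm:two_maxima}
Fix a language in $\Val$. From an input word one can compute in polynomial time existential formulas defining nonempty compact sets $A,B\subseteq[0,1]$ such that $\max A>\max B$ if the word is in the language, and $\max A<\max B$ otherwise.
\end{theorem}

We first write the computation as a chain of suprema. We then relax each query so that it tolerates small errors in the earlier answers. Finally, one weighted objective forces all the answers to be nearly correct.

\subsection{A chain of suprema}

Put a polynomial clock on the machine and pad its computation, so that it makes exactly $m-1$ queries whatever answers it receives. For $j<m$, consider the statement ``if the first answers are $a_1,\dots,a_{j-1}$, then $t$ satisfies the $j$th query''. A nondeterministic constant-free machine verifies it in polynomial time. By the Cook--Levin theorem over the reals \cite{BlumShubSmale1989}, it is expressed by an existential formula computable in polynomial time. For $j=m$, use instead the statement ``$t=1$, and the machine accepts on the answers $a_1,\dots,a_{m-1}$''.

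We obtain integer polynomials $f_1,\dots,f_m$ such that the numbers
\begin{equation}
v_j:=\sup\bigl(\{0\}\cup\{t\in[0,1]:\exists x\ f_j(v_{<j},t,x)=0\}\bigr),
\qquad v_{<j}:=(v_1,\dots,v_{j-1}),
\label{eq:chain}
\end{equation}
satisfy $v_m=1$ if the word is accepted and $v_m=0$ otherwise.

The condition that $v_j$ is the least upper bound in \eqref{eq:chain} is a $\forall\exists$ formula in $v_1,\dots,v_j$. The conjunction of these conditions defines the whole vector $v$. It has polynomial length and only two quantifier blocks, although $m$ grows with the input.

\subsection{Stabilizing the queries}

For $a\in[0,1]^{j-1}$ and $r,\tau>0$, define the compact set
\[
K_j(a;r,\tau):=\{0\}\cup\bigl\{t\in[0,1]:\exists x\ \ r^2\|x\|^2\le1,\ |f_j(a,t,x)|\le\tau\bigr\}.
\]

\begin{lemma}
\label{lem:stability}
The following holds eventually in $(e,r,\tau,e')$. For all $a\in[0,1]^{j-1}$,
\begin{equation}
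\|a-v_{<j}\|_\infty\le2e'
\quad\Longrightarrow\quad
\bigl|\max K_j(a;r,\tau)-v_j\bigr|\le e .
\label{eq:stability}
\end{equation}
\end{lemma}

\begin{proof}
Fix $e>0$. The lower bound is trivial if $v_j=0$. Otherwise choose $t_0\in[0,1]$ and $x_0$ with $t_0>v_j-e$ and $f_j(v_{<j},t_0,x_0)=0$. If $r\|x_0\|\le1$ and $\tau>0$, then continuity gives $t_0\in K_j(a;r,\tau)$ once $e'$ is small enough.

For the upper bound, fix $r$. The polynomial $f_j(v_{<j},t,x)$ has no zero on the compact, possibly empty, set
\[
\{(t,x):v_j+e\le t\le1,\ \|x\|\le1/r\}.
\]
For all small $\tau$ its absolute value exceeds $2\tau$ there. By uniform continuity, $|f_j(a,t,x)|>\tau$ on this set once $e'$ is small enough.
\end{proof}

Take parameters in the order
\[
e_m,\ r_m,\ \tau_m,\ e_{m-1},\ r_{m-1},\ \tau_{m-1},\ \dots,\ e_1,\ r_1,\ \tau_1,\ e_0 .
\]
Let $\Theta$ assert that $e_0\le e_1\le\dots\le e_m\le\frac18$, and that \eqref{eq:stability} holds with $(e,r,\tau,e')=(e_j,r_j,\tau_j,e_{j-1})$ for every $j$. By Lemma~\ref{lem:stability}, $\Theta$ holds eventually. Quantifying $v$ existentially and including its definition gives a formula for $\Theta$ of polynomial length with three blocks. Lemma~\ref{lem:scales} now supplies explicit parameters satisfying $\Theta$. We fix them and write $K_j(a):=K_j(a;r_j,\tau_j)$.

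\subsection{One weighted objective}

Put $w:=e_0/2$ and
\[
W:=\{t\in[0,1]^m: t_j\in K_j(t_{<j})\text{ for all }j\},
\qquad
\ell(t):=\sum_{j=1}^m w^jt_j .
\]
The set $W$ is compact because the witnesses $x$ are bounded. It contains $0$, and it has an existential definition of polynomial length. Let $\ell^*:=\max_W\ell$.

\begin{lemma}
\label{lem:near_optimal}
If $t\in W$ and $\ell(t)\ge\ell^*-w^{m+1}$, then $|t_j-v_j|\le2e_j$ for all $j$.
\end{lemma}

\begin{proof}
We use induction on $j$. Let $\kappa:=\max K_j(t_{<j})$. The induction hypothesis gives $\|t_{<j}-v_{<j}\|_\infty\le2e_{j-1}$, so $|\kappa-v_j|\le e_j$ by \eqref{eq:stability}. The point $(t_{<j},\kappa,0,\dots,0)$ belongs to $W$, so its objective value is at most $\ell(t)+w^{m+1}$. Hence
\[
0\le w^j(\kappa-t_j)\le\sum_{i=j+1}^{m+1}w^i\le2w^{j+1}.
\]
Thus $|\kappa-t_j|\le e_0\le e_j$, and the claim follows.
\end{proof}

\subsection{Correctness of the reduction}

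\begin{proof}[Proof of Theorem~\ref{thm:two_maxima}]
Define
\[
A:=\{\ell(t)+w^{m+1}t_m:t\in W\},
\qquad
B:=\{\ell(t)+\tfrac12w^{m+1}:t\in W\}.
\]
These are nonempty compact subsets of $[0,1]$, and $\max B=\ell^*+\frac12w^{m+1}$.

If $v_m=1$, a maximizer of $\ell$ has $t_m\ge\frac34$ by Lemma~\ref{lem:near_optimal}. Hence $\max A>\max B$.

If $v_m=0$, each $t\in W$ satisfies $t_m\le\frac14$ or $\ell(t)<\ell^*-w^{m+1}$. Hence $\max A\le\ell^*+\frac14w^{m+1}<\max B$.
\end{proof}

\section{Reduction from Two Maxima to Tensor Norm Comparison}
\label{sec:norms}

\subsection{Statement of the reduction}

\begin{theorem}
\label{thm:to_norms}
Given existential formulas for nonempty compact sets $A,B\subseteq[0,1]$ with $\max A\ne\max B$, one can compute in polynomial time positive rational symmetric order-four tensors $\cS_A,\cS_B$ of the same dimension such that $\op{\cS_A}-\op{\cS_B}$ has the sign of $\max A-\max B$.
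\end{theorem}

As in \cite{Majumdar2026}, the constraints become a penalty that is a sum of squares of quadratic forms. We must also include an objective, with a weight so small that violating the constraints gains almost nothing. That weight has exponentially many digits, so it is generated by the constraints themselves.

\subsection{Construction of the quartic form}

Write $A=\{t:\exists x\ \bigwedge_i g_i(t,x)=0\}$ with $\deg g_i\le2$, and let $G_i(e,t,x):=e^2g_i(t/e,x/e)$. Do the same for $B$, with the same number of variables. By Lemma~\ref{lem:scales}, we can choose a polynomially bounded $L\ge1$ such that, for $\eps:=2^{-2^L}$, both maxima have witnesses $(t^*,x^*)$ with $\eps\|(t^*,x^*)\|\le\frac12$. Put
\[
\alpha:=\tfrac14\eps\max A,\qquad \beta:=\tfrac14\eps\max B .
\]

The \emph{short system} for $A$ has variables $z_0,y_1,\dots,y_L,t,x$, with all coordinates in $[-1,1]$, and equations
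\begin{equation}
2z_0^2-1=0,\quad 4z_0y_1-z_0^2=0,\quad z_0y_{j+1}-y_j^2=0\ \ (j<L),\quad G_i(y_L,t,x)=0 .
\label{eq:short}
\end{equation}
In any solution, $y_L=\eps z_0$ and $t/(\eps z_0)\in A$. Hence $z_0^3t\le\alpha$. By compactness, for all sufficiently small $\eta>0$, every point satisfying each equation of \eqref{eq:short} up to error $\eta$ has
\begin{equation}
z_0^3t+100\sqrt\eta<\alpha+|\alpha-\beta| .
\label{eq:eta}
\end{equation}
The same holds for $B$ with $\alpha$ and $\beta$ exchanged. These assertions about $\eta$ have polynomial length and a bounded number of quantifier blocks. By Lemma~\ref{lem:scales}, they hold for $\eta:=2^{-2^N}$ with a polynomially bounded $N\ge L+2$.

Now let $z=(z_0,y_1,\dots,y_N,t,x,s)$, where $s$ is a slack variable. Let $\rho(z)\ge0$ be the square root of the sum of the squares of the quadratic forms
\[
2z_0^2-\|z\|^2,\qquad 4z_0y_1-z_0^2,\qquad z_0y_{j+1}-y_j^2\ \ (j<N),\qquad G_i(y_L,t,x).
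\]
Define the quartic form
\begin{equation}
p_A(z):=y_N^3\,t-10^4\rho(z)^2 ,
\label{eq:quartic}
\end{equation}
and define $p_B$ in the same way.

\subsection{The maximum on the sphere}

\begin{lemma}
\label{lem:quartic_max}
We have $\eta^3\alpha\le\max_{\|z\|=1}p_A(z)<\eta^3(\alpha+|\alpha-\beta|)$. The same holds for $p_B$ with $\alpha$ and $\beta$ exchanged.
\end{lemma}

\begin{proof}
For the lower bound, set $z_0=1/\sqrt2$, $y_j=2^{-2^j}z_0$ and $(t,x)=\eps z_0(t^*,x^*)$. The squares of these coordinates sum to at most $\frac12(1+\frac18+\frac14)<1$. Choose $s$ so that $\|z\|=1$. Then $\rho(z)=0$ and $p_A(z)=\eta^3\alpha$.

For the upper bound, let $z$ be a maximizer and write $\rho=\rho(z)$. Since $p_A(z)\ge0$,
\begin{equation}
10^4\rho^2\le|y_N|^3\le1 .
\label{eq:rho}
\end{equation}
Thus $\rho\le10^{-2}$ and $z_0^2\ge\frac13$. Put $Y_j:=y_j/z_0$ and $d_j:=|Y_j-2^{-2^j}|$. Then $d_1\le\rho$ and $|Y_{j+1}-Y_j^2|\le3\rho$, so
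\[
d_{j+1}\le d_j\bigl(\tfrac12+d_j\bigr)+3\rho .
\]
By induction, $d_j\le12\rho$ for all $j$. Since $|y_N|\le|Y_N|$, inequality \eqref{eq:rho} gives
\[
10^4\rho^2\le(\eta+12\rho)^3\le4\eta^3+70\rho^2 ,
\]
and hence $\rho\le\eta^{3/2}$.

In particular $z$ satisfies \eqref{eq:short} up to error $\eta$, so \eqref{eq:eta} applies. Moreover $|Y_N-\eta|\le12\eta^{3/2}$ and $\eta\le2^{-8}$, which give $|Y_N^3-\eta^3|\le100\eta^{7/2}$. Therefore
\[
p_A(z)\le Y_N^3z_0^3t\le\eta^3\bigl(z_0^3t+100\sqrt\eta\bigr)<\eta^3(\alpha+|\alpha-\beta|). \qedhere
\]
\end{proof}

\subsection{Tensorization}

\begin{proof}[Proof of Theorem~\ref{thm:to_norms}]
By Lemma~\ref{lem:quartic_max}, the maxima of $p_A$ and $p_B$ on the sphere are strictly ordered in the same way as $\alpha$ and $\beta$. Let $C$ be an integer larger than the sum of the absolute values of all coefficients of $p_A$ and $p_B$. Let $\cS_A$ and $\cS_B$ be the symmetric tensors of $C\|z\|^4+p_A$ and $C\|z\|^4+p_B$. They are positive, and by Theorem~\ref{thm:banach} their norms are $C+\max p_A$ and $C+\max p_B$.
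\end{proof}

\section{Reduction from Tensor Norm Comparison to Rank-Two Attainment}
\label{sec:attainment}

\subsection{Statement of the reduction}

\begin{theorem}
\label{thm:to_attainment}
Given positive rational symmetric order-four tensors $\cS_1,\cS_2$ on $\R^n$, one can compute in polynomial time an integer order-three tensor $\cT$ such that
\[
\cT\text{ has a best approximation of rank at most two}
\quad\Longleftrightarrow\quad
\op{\cS_2}\ge\op{\cS_1}.
\]
\end{theorem}

The two norms may be extremely close, so we compute the optimal approximation error exactly.

\subsection{Secant planes}

A \emph{secant plane} is a two-dimensional space of matrices spanned by two matrices of rank one. For a quadratic form $F$ on matrices and a plane $P$ with orthonormal basis $X,Y$, put
\[
F(P):=F(X)+F(Y).
\]
This number does not depend on the basis, and it is continuous in $P$.

\begin{lemma}
\label{lem:planes}
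Let $H$ be a rational quadratic form on $\R^{m\times m}$, where $m\ge2$, and let $\cT$ have the slices given by Lemma~\ref{lem:slices}. Then $\cT$ has a best approximation of rank at most two if and only if $H(P)$ attains its supremum over secant planes $P$.
\end{lemma}

\begin{proof}
A tensor has rank at most two exactly when its slices lie in some secant plane. For a fixed plane $P$, the closest tensor to $\cT$ with slices in $P$ is obtained by projecting each $Q_j$ orthogonally onto $P$. Its squared distance from $\cT$ is $\|\cT\|_F^2-\lambda H(P)-2c$.
\end{proof}

\subsection{Construction of the quadratic form}

Put $\mu_i:=\op{\cS_i}$ and $\mu:=\max\{\mu_1,\mu_2\}$. After dividing both tensors by the same large integer, we may assume that $\mu<\frac1{24}$.

Split $\R^{4n}=\R^n\oplus\R^n\oplus\R^{2n}$. A vector $u$ has blocks $u_1,u_2,u_3$, and a $4n\times4n$ matrix $X$ has blocks $X_{ij}$. Define
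\begin{align*}
h(X)&:=2\langle X_{11},X_{22}\rangle-2\langle X_{12},X_{21}\rangle,\\
a(X)&:=(\tr X_{33})^2,\qquad b(X):=\tr(X_{33}^2),\\
\Phi(X)&:=\sum_{i,j\in\{1,2\}}\cS_1[X_{ij}]+(\cS_2\oplus\cS_2)[X_{33}],
\end{align*}
and
\begin{equation}
H:=h+\tfrac14(a+b)+\Phi .
\label{eq:H}
\end{equation}
The term $h$ approaches $1$ along secant planes that degenerate to a tangent plane. The term $\frac14(a+b)$ equals $1$ on certain secant planes. The small term $\Phi$ breaks the tie between the two families.

\subsection{Lower bounds}

\begin{lemma}
\label{lem:lower}
The supremum of $H(P)$ over secant planes is at least $1+2\mu_1$. Some secant plane has $H(P)=1+2\mu_2$.
\end{lemma}

\begin{proof}
Let $z$ be a unit vector with $\cS_1(z,z,z,z)=\mu_1$, and put $e=(z,0,0)$ and $f=(0,z,0)$. For $\delta\ne0$, the rank-one matrices $e(f+\delta e)^\top$ and $(\delta f-e)f^\top$ have sum $\delta(ee^\top+ff^\top)$. As $\delta\to0$, the secant plane that they span tends to the plane $P_0$ with orthonormal basis
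\[
ef^\top,\qquad (ee^\top+ff^\top)/\sqrt2 .
\]
On this plane $h(P_0)=1$, $a(P_0)=b(P_0)=0$ and $\Phi(P_0)=2\mu_1$.

Next let $z$ be a unit vector with $\cS_2(z,z,z,z)=\mu_2$, and put $e=(0,0,(z,0))$ and $f=(0,0,(0,z))$. The secant plane $P$ spanned by $ee^\top$ and $ff^\top$ has $h(P)=0$, $a(P)=b(P)=2$ and $\Phi(P)=2\mu_2$.
\end{proof}

\subsection{Upper bound and characterization of equality}

\begin{lemma}
\label{lem:upper}
Every secant plane satisfies $H(P)\le1+2\mu$. If $\mu_1>\mu_2$, the inequality is strict.
\end{lemma}

\begin{proof}
Choose an orthonormal basis $R,M$ of $P$ in which $R$ has rank one. There are two-dimensional subspaces $U,V\subseteq\R^{4n}$ with $P\subseteq U\otimes V$. By the singular value decomposition, they have orthonormal bases $u,u'$ and $v,v'$ such that
\[
M=\sigma uv^\top+\sigma'u'v'^\top,\qquad \sigma,\sigma'\ge0,\qquad \sigma^2+\sigma'^2=1 .
\]
Let $\omega(x,y):=\langle x_1,y_2\rangle-\langle x_2,y_1\rangle$, an alternating form on $\R^{4n}$. We bound every term of $H(P)$ in terms of the two numbers
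\[
D:=2\sigma\sigma'\in[0,1],\qquad \theta:=1-|\omega(u,u')\,\omega(v,v')|\in[0,1].
\]

Let $s$ and $s'$ be the largest values of $\|x_3\|$ over unit vectors $x$ in $U$ and in $V$, respectively. The number $|\omega(u,u')|$ is the same for all orthonormal bases of $U$. Choosing a basis whose first vector realizes $s$ shows that it is at most $\sqrt{1-s^2}$. The same argument applies to $V$. Hence $1-\theta\le\sqrt{1-s^2}\sqrt{1-s'^2}\le1-ss'$, that is,
\begin{equation}
ss'\le\theta .
\label{eq:ss}
\end{equation}

\medskip
\noindent
\textbf{The term $h$.}
On a pair of matrices $xy^\top$ and $x'y'^\top$, the symmetric bilinear form associated with $h$ equals $\omega(x,x')\,\omega(y,y')$. Thus $h$ vanishes on matrices of rank one, and
\begin{equation}
h(P)=h(M)\le D(1-\theta).
\label{eq:h_bound}
\end{equation}

\medskip
\noindent
\textbf{The terms $a$ and $b$.}
Write $X\in U\otimes V$ as $X=[u\ u']\,\widehat X\,[v\ v']^\top$, where $\widehat X$ is a $2\times2$ matrix. Put $N:=[v_3\ v_3']^\top[u_3\ u_3']$. Then
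\[
a(X)=\bigl(\tr\widehat XN\bigr)^2,
\qquad
b(X)=\tr\bigl((\widehat XN)^2\bigr)=a(X)-2\det\widehat X\,\det N .
\]
Since $\det\widehat R=0$ and $2\det\widehat M=D$, we get $a(P)-b(P)=D\det N$.

By \eqref{eq:ss}, the singular values of $N$ satisfy $\nu_2\le\nu_1\le\theta$. Bessel's inequality gives $a(P)\le\nu_1^2+\nu_2^2$. Also $b(X)\le\|X_{33}\|_F^2\le\theta^2\|X\|_F^2$. The numbers
\[
\bar a:=2\theta^2-a(P),\qquad \bar b:=2\theta^2-b(P)
\]
are therefore nonnegative, and $D\nu_1\nu_2=|\bar a-\bar b|\le\bar a+\bar b$. From $\nu_1^2+\nu_2^2-\nu_1\nu_2\le\nu_1^2\le\theta^2$ we obtain $\theta^2-\nu_1\nu_2\le\bar a$. Consequently $D\theta^2\le2(\bar a+\bar b)$, and
\begin{equation}
\tfrac14\bigl(a(P)+b(P)\bigr)=\theta^2-\tfrac14(\bar a+\bar b)\le\theta^2\bigl(1-\tfrac D8\bigr).
\label{eq:ab_bound}
\end{equation}

\medskip
\noindent
\textbf{The term $\Phi$.}
For unit vectors $x,y$, the definition of the spectral norm and \eqref{eq:direct_sum} give
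\begin{equation}
\Phi(xy^\top)\le\mu_1(1-\|x_3\|^2)(1-\|y_3\|^2)+\mu_2\|x_3\|^2\|y_3\|^2\le\mu .
\label{eq:rank_one}
\end{equation}
Hence $\Phi(R)\le\mu$ and $\Phi(M)\le\mu+D(\gamma_1+\gamma_2)$, where the cross terms are
\[
\gamma_1:=\sum_{i,j\in\{1,2\}}\cS_1(u_i,v_j,u_i',v_j'),
\qquad
\gamma_2:=(\cS_2\oplus\cS_2)(u_3,v_3,u_3',v_3').
\]
By \eqref{eq:ss}, $|\gamma_2|\le\mu(ss')^2\le\mu\theta$.

To bound $\gamma_1$, put $d:=(u_1',u_2')\pm(-u_2,u_1)$, with the sign chosen so that
\[
\|d\|^2\le2-2|\omega(u,u')|\le2\theta .
\]
Define $d'$ from $v,v'$ in the same way. Symmetry of $\cS_1$ gives $\cS_1(u_1,\cdot,-u_2,\cdot)+\cS_1(u_2,\cdot,u_1,\cdot)=0$. So we may replace $u_i'$ by $d_i$ in $\gamma_1$ without changing its value, and then $v_j'$ by $d_j'$. By Cauchy--Schwarz, $|\gamma_1|\le\mu\|d\|\|d'\|\le2\mu\theta$. Thus
\begin{equation}
\Phi(P)\le2\mu+3\mu\theta D .
\label{eq:phi_bound}
\end{equation}

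\medskip
\noindent
\textbf{Summation.}
Adding \eqref{eq:h_bound}, \eqref{eq:ab_bound} and \eqref{eq:phi_bound} and rearranging gives
\begin{equation}
1+2\mu-H(P)\ \ge\ (1-\theta)(1-D)+\theta(1-\theta)\bigl(1-\tfrac D8\bigr)+\theta D\bigl(\tfrac18-3\mu\bigr).
\label{eq:master}
\end{equation}
The three terms on the right are nonnegative, which proves the first assertion.

\medskip
\noindent
\textbf{Equality.}
Suppose that $\mu_1>\mu_2$ and $H(P)=1+2\mu$. Then \eqref{eq:ab_bound} and \eqref{eq:phi_bound} are equalities, and \eqref{eq:master} forces $(\theta,D)=(0,1)$ or $(\theta,D)=(1,0)$.

In the first case $\widehat M=I/\sqrt2$. The matrix $\widehat R$ is singular and orthogonal to $I$, so it is nilpotent. The only singular matrices in the span of $I$ and $\widehat R$ are then the multiples of $\widehat R$. This contradicts the assumption that $P$ is a secant plane.

In the second case $\bar b=0$. Thus $b(P)=2$, which forces $\|R_{33}\|_F=1$. Now \eqref{eq:rank_one} gives $\Phi(R)\le\mu_2<\mu$, so \eqref{eq:phi_bound} is strict. This is again a contradiction.
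\end{proof}

\subsection{Main reduction}

\begin{proof}[Proof of Theorem~\ref{thm:to_attainment}]
Let $\cT$ be obtained from the form \eqref{eq:H} by Lemma~\ref{lem:slices}. By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, the supremum of $H$ over secant planes is $1+2\mu$. It is attained if $\mu_2\ge\mu_1$, and it is not attained if $\mu_1>\mu_2$. Lemma~\ref{lem:planes} finishes the proof.
\end{proof}

\section{Main Result and Complexity Consequences}
\label{sec:main}

\subsection{Main theorem}

\begin{theorem}[Main completeness result]
\label{thm:main}
Tensor Norm Comparison and Rank-Two Attainment are $\Val$-complete.
\end{theorem}

\begin{proof}
Membership is Proposition~\ref{prop:membership}. Fix a language in $\Val$. Theorems~\ref{thm:two_maxima} and~\ref{thm:to_norms} map a word to positive tensors $\cS_A,\cS_B$ such that the word is in the language exactly when $\op{\cS_A}\ge\op{\cS_B}$. Theorem~\ref{thm:to_attainment}, with $\cS_2=\cS_A$ and $\cS_1=\cS_B$, gives an equivalent instance of Rank-Two Attainment.
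\end{proof}

\subsection{Implications}

\begin{corollary}
\label{cor:position}
We have $\mathbf{P}^{\ER}\subseteq\Val\subseteq\exists\forall\R\cap\forall\exists\R$. If either problem in Theorem~\ref{thm:main} belongs to $\ER\cup\forall\R$, then $\ER=\forall\R=\Val$.
\end{corollary}

\begin{proof}
The first inclusion is \eqref{eq:contains}. The inequality $\op{\cS}\ge\op{\cS'}$ says that some unit vector $x$ satisfies $\cS(x,x,x,x)^2\ge\cS'(y,y,y,y)^2$ for every unit vector $y$. Thus $\Val\subseteq\exists\forall\R$ by Theorem~\ref{thm:main}. The remaining assertions follow from completeness and the closure of $\Val$ under complement.
\end{proof}

In particular, neither problem has a many-one reduction to the spectral threshold problem unless $\ER=\forall\R$.

\subsection{Scope and limitations}

\begin{remark}
Theorem~\ref{thm:main} concerns exact decisions. Suppose that two norms are promised to differ by at least $2^{-\mathrm{poly}(n)}$, where $n$ is the input length. Then rational near-maximizers and bisection compare them in $\mathbf{P}^{\mathbf{NP}}$. So the very small gaps in Section~\ref{sec:norms} cannot be avoided unless $\Val=\mathbf{P}^{\mathbf{NP}}$.
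\end{remark}

\section{Variants and Extensions}
\label{sec:variants}

\subsection{Order three and equality}

\begin{corollary}
Comparing the spectral norms of two integer order-three tensors is $\Val$-complete. So is deciding whether two rational symmetric order-four tensors have equal spectral norms.
\end{corollary}

\begin{proof}
Membership is as before. Apply Lemma~\ref{lem:slices} to the forms $\cS_A[X]$ and $\cS_B[X]$, with common $\lambda$ and $c$. The order-three tensor obtained from a positive tensor $\cS$ has squared norm
\[
\max_{\|x\|=\|y\|=1}\bigl(\lambda\,\cS(x,y,x,y)+c\bigr)=\lambda\op{\cS}+c .
\]
This proves the first assertion. For the second, \eqref{eq:direct_sum} shows that $\op{\cS}\ge\op{\cS'}$ is equivalent to $\op{\cS\oplus\cS'}=\op{\cS}$.
\end{proof}

\subsection{Attainment in polynomial optimization}

\begin{corollary}
It is $\Val$-complete to decide whether an integer polynomial of degree six attains its infimum on $\R^n$. The same holds for a linear objective under quadratic equality constraints.
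\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:membership} and the polynomial $\|\cT-x\otimes y\otimes z-x'\otimes y'\otimes z'\|_F^2$. For the second version, introduce a variable for each intermediate product.
\end{proof}

\subsection{The whole spectrum}

A real number $\lambda$ is an \emph{eigenvalue} of $\cT\in\R^{n\times n\times n}$ if $\cT(\cdot,z,z)=\lambda z$ for some real unit vector $z$ \cite{Lim2005,Qi2005}. A value machine can compare the largest eigenvalues of two tensors. Comparing all their eigenvalues reaches the next level of the real hierarchy.

\begin{theorem}
\label{thm:spectrum}
The following problems are $\forall\exists\R$-complete:
\begin{enumerate}
\item deciding whether two existential formulas in one free variable define the same subset of $\R$;
\item deciding whether two integer order-three tensors have the same set of real eigenvalues.
\end{enumerate}
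Both remain hard when the two sets are finite and the second is contained in the first.
\end{theorem}

We start from a normal form of Schaefer and \v{S}tefankovi\v{c} \cite[Corollary~1.3 and Section~2.3]{SchaeferStefankovic2024}. With $I=[-1,1]$, it is $\exists\forall\R$-complete to decide sentences
\begin{equation}
\exists x\in I^n\ \forall y\in I^m:\ f(x,y)>0,
\label{eq:ea}
\end{equation}
where $f$ is an integer polynomial of bounded degree. Put $g(x):=\min_{y\in I^m}f(x,y)$, so that \eqref{eq:ea} says $\max g>0$.

We want to encode the vector $x$ by one real number. No semialgebraic injection $I^n\to\R$ exists for $n\ge2$. Instead we show that, after a small linear perturbation, the relevant points $x$ are determined by their critical values.

\begin{definition}
Let $c\in\R^n$. A \emph{stationary configuration} for $c$ consists of $x\in I^n$, points $y^0,\dots,y^n\in I^m$, and weights $\pi_0,\dots,\pi_n\ge0$ with sum $1$, such that
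\begin{gather*}
f(x,y^0)=\dots=f(x,y^n),\qquad
\bigl(1-(y^j_l)^2\bigr)\,\partial_{y_l}f(x,y^j)=0,\\
(1-x_i^2)\Bigl(c_i+\sum_j\pi_j\,\partial_{x_i}f(x,y^j)\Bigr)=0
\end{gather*}
for all $i,j,l$. Its \emph{base point} is $x$, and its \emph{value} is $u:=\langle c,x\rangle+\sum_j\pi_jf(x,y^j)$.
\end{definition}

\begin{lemma}
\label{lem:stationary}
The following statements hold.
\begin{enumerate}
\item Every maximizer of $g(x)+\langle c,x\rangle$ on $I^n$ is the base point of a stationary configuration for $c$.
\item For each $c$, the stationary configurations have finitely many values.
\item Let $Z$ be the set of all $c$ that admit two stationary configurations with equal values and different base points. Then $Z$ has empty interior.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $x$ be a maximizer, let $J:=\{i:|x_i|<1\}$, and let $Y$ be the compact set of minimizers of $f(x,\cdot)$ on $I^m$. By Danskin's theorem \cite{Danskin1966}, the directional derivative of $g$ at $x$ along $d$ is $\min_{y\in Y}\langle\nabla_xf(x,y),d\rangle$. Restrict the vectors $c+\nabla_xf(x,y)$, for $y\in Y$, to the coordinates in $J$. Their convex hull contains $0$, since otherwise a separating direction would increase the objective. Carath\'eodory's theorem gives points $y^j\in Y$ and weights $\pi_j$ satisfying the third condition. The first two conditions hold because each $y^j$ is a minimizer.

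For (2) and (3), suppose that $c$ and a stationary configuration for $c$ are $C^1$ functions on an open interval. Differentiating the value gives
\[
\dot u=\langle\dot c,x\rangle
+\sum_i\Bigl(c_i+\sum_j\pi_j\partial_{x_i}f(x,y^j)\Bigr)\dot x_i
+\sum_{j,l}\pi_j\,\partial_{y_l}f(x,y^j)\,\dot y^j_l
+\sum_j\dot\pi_jf(x,y^j).
\]
If a coordinate $x_i$ or $y_l^j$ lies in $(-1,1)$, its coefficient vanishes. If it equals $\pm1$, its derivative vanishes, because it is at an extremum. The last sum vanishes because the numbers $f(x,y^j)$ are equal and $\sum_j\dot\pi_j=0$. Hence
\begin{equation}
\dot u=\langle\dot c,x\rangle .
\label{eq:envelope}
\end{equation}

We use the standard fact that a semialgebraic map whose image has nonempty interior has a $C^1$ section over some open ball \cite[Chapters~6 and~7]{vandenDries1998}. If the set of values for a fixed $c$ were infinite, it would contain an interval. A section parametrized by $u$ would then give $1=0$ in \eqref{eq:envelope}. This proves (2).

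If $Z$ had interior, we could choose the two configurations as $C^1$ functions of $c$ on a ball, with common value $u(c)$. By \eqref{eq:envelope}, both base points would equal $\nabla u(c)$. This contradiction proves (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Equality of two existentially defined sets is a $\forall\exists$ sentence, so both problems belong to $\forall\exists\R$.

\medskip
\noindent
\textbf{Finite subsets of the line.}
The semialgebraic set $Z$ has empty interior, so it lies in the zero set of a nonzero polynomial. The following statement therefore holds eventually in $c=(c_1,\dots,c_n)$:
\[
c\notin Z,\quad\text{and}\quad \max g>0\ \Longrightarrow\ \max g>2\textstyle\sum_ic_i .
\]
It has polynomial length and a bounded number of quantifier blocks. Fix the explicit vector $c$ given by Lemma~\ref{lem:scales}.

Let $E$ be the set of values of stationary configurations for $c$. Let $E'\subseteq E$ be the set of values of those configurations whose base point $x$ satisfies $f(x,y)\le0$ for some $y\in I^m$. Both sets are finite and have existential definitions of polynomial length.

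If \eqref{eq:ea} is false, then $E'=E$. Suppose that it is true, and let $x$ maximize $g(x)+\langle c,x\rangle$. Then $g(x)\ge\max g-2\sum_ic_i>0$. By Lemma~\ref{lem:stationary}, $x$ is the base point of a configuration with some value $u\in E$. Since $c\notin Z$, every configuration with value $u$ has base point $x$. Hence $u\notin E'$. Thus $E=E'$ exactly when \eqref{eq:ea} is false.

\medskip
\noindent
\textbf{Eigenvalues.}
In the definition of $E$, introduce variables for intermediate products and squared slack variables for inequalities. This presents $E$ as the set of values of one coordinate $u$ on the real solutions of a quadratic system. All coordinates of these solutions are bounded by a computable integer of polynomial bit length. The same holds for $E'$.

Choose an integer $C$ larger than the squared norm of every solution of either system, plus $|u|$. Add one more slack variable and the equation $\|\xi\|^2=C+u$, where $\xi$ is the vector of all the variables. This does not change the set of values of $u$. Let $q(z_0,\xi)$ be the vector of quadratic forms obtained by homogenizing the equations for $E$.

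Let $z=(z_0,\xi,\zeta,w)$, where $\zeta$ has one coordinate for each equation and $w$ is a scalar. Choose an integer tensor $\cT_E$ with
\[
\cT_E(\cdot,z,z)=z_0\,z+\bigl(0,\ 0,\ q(z_0,\xi),\ \|\zeta\|^2+w^2\bigr).
\]
Consider the equation $\cT_E(\cdot,z,z)=\lambda z$ for a unit vector $z$.

If $z_0\ne0$, the equation holds exactly when $\lambda=z_0$, $\zeta=0$, $w=0$, and $\xi/z_0$ solves the system. These solutions give the eigenvalues $\pm(1+C+u)^{-1/2}$ for $u\in E$.

If $z_0=0$ and $\lambda\ne0$, then $\xi=0$, hence $\zeta=0$, and $\lambda=w=\pm1$. Both signs occur.

If $z_0=0$ and $\lambda=0$, then $\zeta=0$, $w=0$ and $q(0,\xi)=0$. The added equation gives $\xi=0$, which is impossible.

The spectrum of $\cT_E$ is therefore $\{\pm1\}\cup\{\pm(1+C+u)^{-1/2}:u\in E\}$. Since $C+u>0$, this set determines $E$. Hence $\cT_E$ and $\cT_{E'}$ have the same spectrum exactly when $E=E'$.
\end{proof}

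\section{Conclusion and Future Directions}
\label{sec:conclusion}

\subsection{Summary of contributions}

Exact questions about tensors fall into three complexity classes.
\begin{itemize}
\item Comparing a spectral norm with a rational number is $\ER$-complete, with hardness due to \cite{Majumdar2026}.
\item Comparing two spectral norms is $\Val$-complete, and so is deciding whether a best rank-two approximation exists.
\item Comparing two spectra is $\forall\exists\R$-complete.
\end{itemize}
By Corollary~\ref{cor:position}, the first two classes differ unless $\ER=\forall\R$, and the last two differ unless $\exists\forall\R=\forall\exists\R$.

\subsection{Limitations}

We do not determine whether $\Val=\mathbf{P}^{\ER}$. By Theorem~\ref{thm:main}, this is the question of whether two spectral norms can be compared in polynomial time with an oracle for $\ER$. The order-three tensors in Theorems~\ref{thm:to_attainment} and~\ref{thm:spectrum} are not symmetric.

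\subsection{Future directions}

\begin{itemize}
\item \textbf{Other ranks.} Attainment in \eqref{eq:low_rank} belongs to $\Val$ for every $r$. Is it complete for each fixed $r\ge3$?
\item \textbf{Uniqueness.} Deciding whether the best rank-one approximation is unique belongs to $\Val$. Is it complete?
\item \textbf{Symmetry.} Do Theorems~\ref{thm:to_attainment} and~\ref{thm:spectrum} hold for symmetric tensors?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AhmadiZhang2020}
A.~A. Ahmadi and J.~Zhang.
On the complexity of testing attainment of the optimal value in nonlinear optimization.
\emph{Math. Program.} 184 (2020), 221--241.

\bibitem{Banach1938}
S.~Banach.
\"Uber homogene Polynome in $(L^2)$.
\emph{Studia Math.} 7 (1938), 36--44.

\bibitem{BasuPollackRoy2006}
S.~Basu, R.~Pollack, and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}, 2nd ed.
Springer, 2006.

\bibitem{BlumShubSmale1989}
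L.~Blum, M.~Shub, and S.~Smale.
On a theory of computation and complexity over the real numbers: NP-completeness, recursive functions and universal machines.
\emph{Bull. Amer. Math. Soc.} 21 (1989), 1--46.

\bibitem{BurgisserCucker2009}
P.~B\"urgisser and F.~Cucker.
Exotic quantifiers, complexity classes, and complete problems.
\emph{Found. Comput. Math.} 9 (2009), 135--170.

\bibitem{Danskin1966}
J.~M. Danskin.
The theory of max-min, with applications.
\emph{SIAM J. Appl. Math.} 14 (1966), 641--664.

\bibitem{DeSilvaLim2008}
V.~de~Silva and L.-H. Lim.
Tensor rank and the ill-posedness of the best low-rank approximation problem.
\emph{SIAM J. Matrix Anal. Appl.} 30 (2008), 1084--1127.

\bibitem{vandenDries1998}
L.~van~den~Dries.
\emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem{EvertDeLathauwer2022}
E.~Evert and L.~De~Lathauwer.
Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor.
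\emph{SIAM J. Matrix Anal. Appl.} 43 (2022), 328--369.

\bibitem{HarrowMontanaro2013}
A.~W. Harrow and A.~Montanaro.
Testing product states, quantum Merlin--Arthur games and tensor optimization.
\emph{J. ACM} 60 (2013), Article 3.

\bibitem{HillarLim2013}
C.~J. Hillar and L.-H. Lim.
Most tensor problems are NP-hard.
\emph{J. ACM} 60 (2013), Article 45.

\bibitem{JungeblutKleistMiltzow2024}
P.~Jungeblut, L.~Kleist, and T.~Miltzow.
The complexity of the Hausdorff distance.
\emph{Discrete Comput. Geom.} 71 (2024), 177--213.

\bibitem{Koiran1999}
P.~Koiran.
The real dimension problem is $\mathrm{NP}_{\mathbb{R}}$-complete.
\emph{J. Complexity} 15 (1999), 227--238.

\bibitem{Krentel1988}
M.~W. Krentel.
The complexity of optimization problems.
\emph{J. Comput. System Sci.} 36 (1988), 490--509.

\bibitem{Lim2005}
L.-H. Lim.
Singular values and eigenvalues of tensors: a variational approach.
In \emph{Proc. IEEE CAMSAP}, 2005, 129--132.

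\bibitem{Majumdar2026}
A.~Majumdar.
Tensor spectral threshold is $\exists\mathbb{R}$-hard.
arXiv:2605.00917, 2026.

\bibitem{Meiburg2026}
A.~Meiburg.
$\exists\mathbb{R}\subseteq\mathsf{CH}$.
arXiv:2610.10514, 2026.

\bibitem{Papadimitriou1984}
C.~H. Papadimitriou.
On the complexity of unique solutions.
\emph{J. ACM} 31 (1984), 392--400.

\bibitem{Qi2005}
L.~Qi.
Eigenvalues of a real supersymmetric tensor.
\emph{J. Symbolic Comput.} 40 (2005), 1302--1324.

\bibitem{Renegar1992}
J.~Renegar.
On the computational complexity and geometry of the first-order theory of the reals, Parts I--III.
\emph{J. Symbolic Comput.} 13 (1992), 255--352.

\bibitem{SchaeferCardinalMiltzow2024}
M.~Schaefer, J.~Cardinal, and T.~Miltzow.
The existential theory of the reals as a complexity class: a compendium.
arXiv:2407.18006, 2024.

\bibitem{SchaeferStefankovic2024}
M.~Schaefer and D.~\v{S}tefankovi\v{c}.
Beyond the existential theory of the reals.
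\emph{Theory Comput. Syst.} 68 (2024), 195--226. Numbering follows arXiv:2210.00571.

\end{thebibliography}

\end{document}
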